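# Optimal Calibration of Edge Tests in High-Dimensional Hawkes Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks inferred from spike trains with Hawkes models rely on the $\chi^2$ approximation of a test statistic. For $p$ units observed over $T$ time steps, Wang, Kolar and Shojaie bounded the error of this approximation by a quantity of order $s^2\rho^2T^{-1/5}+T^{-1/8}$. Here $\rho$ is the sparsity of the network and $s$ is that of an auxiliary projection. Let $\delta_T=\rho\log(pT)/\sqrt T$. We construct a modified de-correlated score test whose error in total variation is $O(\delta_T^2)$ when the kernels decay like $u^{-3/2}$ or faster. No condition on $s$ is needed, and the power can be brought arbitrarily close to that of the efficient score test. The rate is optimal. More generally, we show that $\delta_T^{2k}$ is the optimal size error among tests whose power at distance $h/\sqrt T$ from the null exceeds the level by order $h^{2k}$. The main tool is a dimension-free bound on the cumulants of the process.

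## 1 Introduction

Recordings of many neurons, like event logs of other large systems, are often summarized by a directed network. An edge from $j$ to $i$ means that past events of $j$ change the event rate of $i$. The process of Hawkes (1971) is the standard model for such data, and its estimation under sparsity has been studied extensively (Hansen et al., 2015; Ost and Reynaud-Bouret, 2020; Rousseau et al., 2025). Reporting an edge also requires a test whose actual level is close to the nominal one. The size of the discrepancy matters: an additive error $e$ in the level justifies a Bonferroni correction over only $o(1/e)$ edges.

Wang, Kolar and Shojaie (2020), henceforth WKS, adapted the de-correlated score of Ning and Liu (2017) to this problem. Their Theorem 1 assumes $s^2\rho^2\log p=o(T^{1/5})$. It bounds the Kolmogorov distance between the null law of their statistic and the $\chi^2$ law by a multiple of
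$$p^2Te^{-cT^{1/5}}+s^2\rho^2T^{-1/5}+T^{-1/8}.\tag{1}$$
For vector autoregressions of finite order, Zheng and Raskutti (2019) obtain $T^{-1/8}+\{(s\vee\rho)\log p/\sqrt T\}^{1/2}+p^{-c}$. Later work on Hawkes processes covers de-biasing of covariate effects (Fuchs-Kreiss et al., 2025), semiparametric Bernstein–von Mises theorems (Duverger and Rousseau, 2026), and Berry–Esseen bounds with known parameters (Hillairet et al., 2022; Coutin et al., 2024). These are first-order results. Even a sharp Berry–Esseen bound, combined with the optimal bias known from sparse regression (Cai and Guo, 2017), would only give an error of order
$$\delta_T=\frac{\rho\log(pT)}{\sqrt T}.$$

We show that the optimal error for a test with the usual local power is $\delta_T^2$. For bounded $\rho$ and polynomially large $p$, this replaces $T^{-1/8}$ by $T^{-1}\log^2T$. Our test is valid whenever $\delta_T\to0$, and only the row being tested has to be sparse. We also determine the price of any further accuracy. Error $\delta_T^{2k}$ is attainable for every $k$, but only by flattening the local power curve to the corresponding order.

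There are two obstacles. First, the projection that de-correlates the score need not be sparse, or even bounded in $\ell_1$. We therefore run the program of Javanmard and Montanari (2014) over a larger dictionary. It contains the lagged innovation of the source unit, which is exactly orthogonal to the nuisance directions and has bounded $\ell_1$ norm. The device is related to lag augmentation in econometrics (Montiel Olea and Plagborg-Møller, 2021). Second, errors in the estimated variance affect a $\chi^2$ statistic linearly. We remove them by studentizing across blocks, as in Ibragimov and Müller (2010), and we treat the infinite memory through cumulants.

Several other ideas are borrowed. The cancellation of skewness in symmetric tests is classical (Hall, 1992). He and Lam (2021) establish it for batch means in fixed dimension under Cramér's condition. Calonico et al. (2022) use worst-case coverage error as an optimality criterion in nonparametric regression. Our cumulant bound starts from the backward representation of binary chains (Comets et al., 2002; Ost and Reynaud-Bouret, 2020), in the coalescing form that Chevallier et al. (2024) use for covariances. The lower bound refines the sparse mixture method of Cai and Guo (2017) by taking signed combinations of mixtures.

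## 2 The Linear Hawkes Process

Let $Y_k(t)\in\{0,1\}$ indicate an event of unit $k\in\{1,\dots,p\}$ in time bin $t\in\mathbb Z$, and let $\mathcal F_t=\sigma(Y(t'):t'\le t)$. Given $\mathcal F_{t-1}$, the $Y_k(t)$ are independent Bernoulli variables with means
$$\lambda_k(t)=\mu_k+\sum_{l=1}^p\beta_{kl}x_l(t),\qquad x_l(t)=\sum_{u\ge1}\kappa_l(u)Y_l(t-u).\tag{2}$$
The kernels $\kappa_l\ge0$ are known, and the entries of $\Theta=(\beta_{kl})$ may have either sign. Write
$$\epsilon_k=Y_k-\lambda_k,\qquad \sigma_k^2=\lambda_k(1-\lambda_k),\qquad \Omega_{kl}=|\beta_{kl}|\,\|\kappa_l\|_1 .$$
Let $\bar x=(1,x^\top)^\top$, with coordinates indexed by $0,\dots,p$, and let $e_0,\dots,e_p$ be the corresponding unit vectors.

WKS introduce their model in continuous-time notation, but their statistics are sums over $t=1,\dots,T$ with the Bernoulli variance $\sigma_k^2$. We use this discrete-time model. In continuous time, their two-sided bound on the intensities would force $\Theta=0$. Indeed, that bound makes the law on $[0,T]$ equivalent to a Poisson law, under which $\lambda_k(t)$ is unbounded unless $\beta_k=0$.

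The process is stationary, and the data are $(Y(t),x(t))$ for $1\le t\le T$. Remark 1 treats a process started from an empty past, for which $x$ is computed from the observed events.

## 3 Testing

Fix a unit $i$ and a set $J$ of $d$ units, with $d$ fixed. The hypothesis is $H_0:\beta_{iJ}=0$.

A *monomial of order $L$* is a process $f(t)$ that is a product of at most $L$ factors of the form $Y_k(t-u)$ or $x_k(t-u)$, with $0\le u\le L$. The empty product is $1$. Let $\mathcal P(L,M)$ consist of the linear combinations of these monomials whose coefficients have $\ell_1$ norm at most $M$. Define $\mathcal D(L,M)$ in the same way, but exclude the factors $Y_k(t)$, so that its members are predictable.

The tuning constants are integers $m>d$ and $L\ge1$ and positive numbers $M,K,\tau$. Assume $T>L+m$, and put
$$n=\Big\lfloor\frac{T-L}{m+1}\Big\rfloor,\qquad \eta=\sqrt{\frac{\log(pT)}n},\qquad B_a=\{L+an+1,\dots,L+(a+1)n\}$$
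for $a=0,\dots,m$. Write $\langle f\rangle_a=n^{-1}\sum_{t\in B_a}f(t)$. Minimizers below are chosen measurably.

**Step 1**: Fit the lasso on block $B_0$,
$$(\widehat\mu_i,\widehat\beta_i)\in\arg\min_{\mu,\beta}\ \tfrac12\big\langle(Y_i-\mu-\beta^\top x)^2\big\rangle_0+K\eta\|\beta\|_1,$$
and let $\widehat\epsilon=Y_i-\widehat\mu_i-\widehat\beta_i^\top x$.

**Step 2**: For each $j\in J$, find an instrument
$$\widehat g_j\in\arg\min\big\{\langle g^2\widehat\epsilon^{\,2}\rangle_0:\ g\in\mathcal D(L,M),\ \|\langle g\bar x\rangle_0-e_j\|_\infty\le K\eta\big\}.\tag{3}$$
Set $\widehat g_j=0$ if the program is infeasible, and let $\widehat g=(\widehat g_j)_{j\in J}$. For $L=1$, this is a convex quadratic program in the $3p+1$ coefficients of $1$, $x(t)$, $x(t-1)$ and $Y(t-1)$.

**Step 3**: Draw $Z_1,\dots,Z_m\sim N(0,I_d)$, independent of each other and of the data. Form the one-step estimates
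$$\widehat b_a=\widehat\beta_{iJ}+\langle\widehat g\,\widehat\epsilon\rangle_a+\tau Z_a/\sqrt n,\qquad a=1,\dots,m.$$
The last term removes lattice effects, and $\tau$ may be as small as desired.

**Step 4**: For $y_1,\dots,y_m\in\mathbb R^d$ with sample mean $\bar y$ and unbiased sample covariance $S_y$, define
$$\mathcal H(y)=F_d^{-1}\circ G_{d,m-d}\Big(\frac{m(m-d)}{d(m-1)}\,\bar y^\top S_y^{-1}\bar y\Big).$$
Here $F_d$ and $G_{d,m-d}$ are the distribution functions of $\chi^2_d$ and of Fisher's $F$ law, and $\mathcal H=0$ if $S_y$ is singular. By Hotelling's theorem, $\mathcal H\sim\chi_d^2$ for an i.i.d. centered nondegenerate Gaussian sample. The statistic and the test are
$$\widehat U_T=\mathcal H(\widehat b_1,\dots,\widehat b_m),\qquad \Phi_\alpha=\mathbf 1\{\widehat U_T\ge\chi^2_{d,1-\alpha}\}.$$

## 4 Theoretical Guarantees

**Assumption 1.** For every $k$ and every past, $0<\lambda_{\min}\le\lambda_k(t)\le\lambda_{\max}<1$.

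This is Assumption 3 of WKS, who also need $\lambda_{\max}<1$ to keep $\sigma_k^2$ away from zero. For summable kernels it is equivalent to the almost sure bound, because every finite pattern of events has positive probability.

**Assumption 2.** For every $l$ and $u$, $\kappa_l(1)\ge\kappa_0>0$ and $\kappa_l(u)\le\bar\kappa(u)$, where $\sum_u\bar\kappa(u)\le1$.

This is a version of their Assumption 4 that is uniform over units. The bound $1$ is a normalization, obtained by rescaling $\Theta$. Comparing the largest and smallest values of (2) gives
$$\sum_l\Omega_{kl}\le r:=\lambda_{\max}-\lambda_{\min}<1,\qquad\|\beta_k\|_1\le\kappa_0^{-1},\qquad\sigma_k^2\ge\sigma_0^2:=\lambda_{\min}(1-\lambda_{\max}).\tag{4}$$
We measure memory by
$$\zeta_T=\sum_{u\ge1}\min(1,u/T)\,\bar\kappa(u).$$
It always tends to zero, and it is $O(T^{-1/2})$ if $\bar\kappa(u)=O(u^{-3/2})$.

**Assumption 3.** $\|\Omega\|_2\le\gamma_\Omega<1$ and $\max_l\sum_k\Omega_{kl}\le\rho_c<\infty$.

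These are the remaining structural conditions of WKS. We use them only for efficiency.

For $\rho\ge1$, let $\Pi(\rho)$ be the set of models that satisfy Assumptions 1 and 2 and have $\|\beta_i\|_0\le\rho$. Throughout, the tuning satisfies
$$M\ge M_0:=(2+\kappa_0^{-1})/(\kappa_0\sigma_0^2),\qquad K\ge C_0M,$$
where $C_0=C_0(L,r)$ is given by Lemma 2. Constants $c,C$ may depend on $d$, the tuning, $\bar\kappa$ and the constants in the assumptions in force. They never depend on $p$, $T$, $\rho$ or the particular model.

**Theorem 1.** *For every model in $\Pi(\rho)$ that satisfies $H_0$,*
$$\sup_{S\text{ Borel}}\big|\mathbb P(\widehat U_T\in S)-\mathbb P(\chi_d^2\in S)\big|\le C\Big\{\frac{\rho^2\log^2(pT)}T+\rho\,\zeta_T\sqrt{\frac{\log(pT)}T}\Big\}.\tag{5}$$
*If $\bar\kappa(u)=O(u^{-3/2})$, the right side is at most $C\delta_T^2$.*

The bound tends to zero whenever $\delta_T\to0$, however slowly the kernels decay. Under the growth condition of WKS it is $O(T^{-2/5}\sqrt{\log T})$ for any summable $\bar\kappa$, so it improves on (1) throughout their range. No rates for the nuisance estimators are assumed.

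Let $\pi_m(y)$ be the power of the level-$\alpha$ $F$ test with $(d,m-d)$ degrees of freedom at non-centrality $y$. Let $\pi_\infty(y)$ be that of the $\chi^2_d$ test. By the Poisson mixture form of the non-central laws, both increase from $\alpha$ to $1$ and have positive derivative at $0$. The efficient information for $\beta_{iJ}$ is
$$\Upsilon_J=\Big[\big\{\mathbb E(\bar x\bar x^\top/\sigma_i^2)\big\}^{-1}_{JJ}\Big]^{-1},$$
where the subscript selects a block of the inverse.

**Theorem 2.** *(a) For every model in $\Pi(\rho)$,*
$$\mathbb E\Phi_\alpha\ge\pi_m(cT\|\beta_{iJ}\|_2^2)-C\delta_T.$$
*(b) For every $\varepsilon>0$ there is a tuning, not depending on $p$, $T$ or $\rho$, such that for every model in $\Pi(\rho)$ satisfying Assumption 3,*
$$\big|\mathbb E\Phi_\alpha-\pi_\infty(T\beta_{iJ}^\top\Upsilon_J\beta_{iJ})\big|\le\varepsilon+C\delta_T .$$

Thus the test detects edges on the scale $T^{-1/2}$, already with $L=1$. Letting $\varepsilon$ decrease slowly as $\delta_T\to0$ gives exact asymptotic efficiency. This multiplies (5) by a factor that may diverge arbitrarily slowly.

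**Remark 1.** If $\bar\kappa(u)=O(u^{-3/2})$, Theorems 1, 2 and 5 also hold for a process started from an empty past, with a larger $C_0$. Only the proof of Lemma 2 changes.

A coin flip has exact level, so a lower bound on the size error must involve power. Let $J=\{j\}$ with $j\ne i$. Let $\Pi^*(\rho)$ consist of the models with $\kappa_l(u)=\mathbf 1\{u=1\}$ and at most $\rho$ nonzero entries in every row of $\Theta$ that satisfy Assumptions 1 and 3 with $\lambda_{\min}=1/4$, $\lambda_{\max}=3/4$ and $\gamma_\Omega=\rho_c=1/2$.

**Theorem 3.** *Fix an integer $q\ge1$ and $c_1>0$. Let $T\to\infty$ with $p\ge T^{1+c_1}$, $\rho\ge q$ and $\delta_T\to0$. Let $\phi_T$ be any tests, possibly randomized. Suppose that for some $c_0>0$ and all sufficiently small $h>0$,*
$$\liminf_{T\to\infty}\ \inf_{\Pi^*(\rho):\ \beta_{ij}=h/\sqrt T}\mathbb E\phi_T\ \ge\ \alpha+c_0h^q.\tag{6}$$
*Then*
$$\liminf_{T\to\infty}\ \delta_T^{-q}\sup_{\Pi^*(\rho):\ \beta_{ij}=0}|\mathbb E\phi_T-\alpha|>0 .$$

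Condition (6) holds with $q=2$ for $\Phi_\alpha$. It also holds for any test that has, uniformly, a non-central $\chi^2$ limit with non-centrality of order $h^2$, as in Theorem 2 of WKS. No such test can improve on the rate $\delta_T^2$, even by a logarithmic factor.

The lower bound is attained for every even $q$. Fix $k\ge1$ and put $T_*=\lfloor T/(3k)\rfloor$. For $l=1,\dots,k$, run Steps 1–4 on the times $(3l-1)T_*<t\le3lT_*$, with the kernels cut off after lag $T_*$ and with independent randomizations. Let $P_l$ be the resulting $p$-value and $\Phi_{\alpha,l}$ the resulting test. Define
$$\widehat U^{(k)}_T=F_d^{-1}\Big(1-\Big(\sum_lP_l\bmod1\Big)\Big),\qquad\Phi_\alpha^{(k)}=\alpha+(1-\alpha)\prod_{l=1}^k\frac{\Phi_{\alpha,l}-\alpha}{1-\alpha}.$$
For $\alpha\le1/2$ we have $\Phi^{(k)}_\alpha\in[0,1]$, so it is a randomized test. Both constructions adapt the familiar fact that biases multiply when independent bits are added modulo two.

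**Theorem 4.** *Let $\bar\kappa$ decay exponentially, let $\alpha\le1/2$, and allow constants to depend on $k$. For every model in $\Pi(\rho)$ that satisfies $H_0$,*
$$\sup_{S\text{ Borel}}\big|\mathbb P(\widehat U_T^{(k)}\in S)-\mathbb P(\chi^2_d\in S)\big|+\big|\mathbb E\Phi_\alpha^{(k)}-\alpha\big|\le C\delta_T^{2k}.$$
*For every model in $\Pi(\rho)$,*
$$\mathbb E\Phi^{(k)}_\alpha\ge\alpha+(1-\alpha)\Big\{\frac{\pi_m(cT\|\beta_{iJ}\|_2^2)-\alpha}{1-\alpha}\Big\}^k-C\delta_T .$$
*Moreover, $\widehat U_T^{(k)}\to\infty$ in probability if $\delta_T\to0$ and $\sqrt T\|\beta_{iJ}\|_2\to\infty$.*

In particular, $\Phi^{(k)}_\alpha$ satisfies (6) with $q=2k$, and its size error matches Theorem 3.

## 5 Confidence Regions

Put $\widehat R_T(\theta)=\mathcal H(\widehat b_1-\theta,\dots,\widehat b_m-\theta)$. The set
$$\mathrm{CR}(\alpha)=\{\theta\in\mathbb R^d:\widehat R_T(\theta)\le\chi^2_{d,1-\alpha}\}$$
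is an ellipsoid centered at the average of the $\widehat b_a$.

**Theorem 5.** *For every model in $\Pi(\rho)$, the bound (5) holds with $\widehat R_T(\beta_{iJ})$ in place of $\widehat U_T$. In particular, it bounds the coverage error of $\mathrm{CR}(\alpha)$ for all $\alpha$.*

## 6 Discussion

Sparse confounding can imitate an edge of size $\delta_T/\sqrt T$. Theorems 1, 3 and 4 show that the response of a test to so small an edge determines how well it can be calibrated. Dependence, heteroscedasticity and dense projections need not add to that error.

These guarantees concern modified, randomized statistics. We do not claim them for the original statistic of WKS. The constants depend on $\lambda_{\min}$ and $\kappa_0$, so they are not uniform as the bins shrink. Near-efficiency may require a large $L$, and (3) has order $p^L$ variables. We also do not know whether the second term in (5) is necessary for kernels that decay more slowly than $u^{-3/2}$.

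## Appendix A: Proof of Main Results

For the upper bounds we condition on $\mathcal G=\mathcal F_{L+n}$, which fixes the output of Steps 1 and 2. Lemmas 2 and 3 control that output on an event $\mathcal E\in\mathcal G$ of probability at least $1-1/T$. Propositions 1 and 2 replace the block estimates by a Gaussian vector. The symmetries of $\mathcal H$ then cancel the first-order errors. These auxiliary results are proved in Appendix B.

In Theorems 1, 2, 4 and 5 we may assume that $\delta_T$ is below a small constant, since the bounds are otherwise trivial. Then $n\asymp T$, $\zeta_n\le C\zeta_T$ and $n^{-1/2}\le\rho\eta\le C\delta_T$. Unconditional expectations of expressions in $\widehat g$ are taken under the stationary law, with the coefficients of $\widehat g$ held fixed.

### Proof of Theorems 1 and 5

Theorem 1 is the case $\beta_{iJ}=0$ of Theorem 5. Let $\Delta=(\widehat\mu_i-\mu_i,\widehat\beta_i-\beta_i)$ and $X_a=\sqrt n(\widehat b_a-\beta_{iJ})$. Then $\widehat R_T(\beta_{iJ})=\mathcal H(X)$ and
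$$X_{aj}=\sqrt n\langle\widehat g_j\epsilon_i\rangle_a-\sqrt n\big(\langle\widehat g_j\bar x\rangle_a-e_j\big)^\top\Delta+\tau Z_{aj}.\tag{7}$$
Work on $\mathcal E$. Let $\xi$ and $\mathbf V=(V_{aa'})$ be the conditional mean and covariance of $X\in\mathbb R^{md}$ given $\mathcal G$.

*Mean and covariance.* The first term of (7) is a sum of martingale differences, so it has conditional mean zero and is uncorrelated across blocks. By Lemma 3,
$$\|\xi\|_2\le C\sqrt n\cdot\eta\cdot\rho\eta\le C\delta_T.\tag{8}$$
The conditional covariance of the first term on block $a$ is $\mathbb E[\langle\widehat g\widehat g^\top\epsilon_i^2\rangle_a\mid\mathcal G]$. By Lemma 2, it is within $C\eta$ of $\mathbb E[\widehat g\widehat g^\top\sigma_i^2]$.

The random part of the second term is a normalized block sum of $\widehat g_j\Delta^\top\bar x\in\mathcal P(L+1,C\rho\eta)$. By Proposition 1(b) and (c), each covariance involving it is $O(\rho\eta)$ within a block and $O(\rho\eta\zeta_n)$ across blocks. Hence, with $\widehat V=\mathbb E[\widehat g\widehat g^\top\sigma_i^2]+\tau^2I_d$,
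$$\|V_{aa}-\widehat V\|_2\le C\rho\eta,\qquad\|V_{aa'}\|_2\le C\rho\eta\zeta_n\quad(a\ne a').\tag{9}$$

*Gaussian replacement.* Let $A=\mathcal H^{-1}(S)$. This set is invariant under permutations of the $m$ blocks. It is also invariant under $(y_a)\mapsto(Qy_a)$ for every invertible $Q$, and in particular $A=-A$. Write $P(\xi,\mathbf V)$ for its $N(\xi,\mathbf V)$ measure.

Since $\widehat g_j\widehat\epsilon\in\mathcal P(L+1,C)$, Proposition 1(b) bounds the conditional cumulants of order $k\ge2$ of $X-\tau Z$ by $(Ck^4)^kn^{1-k/2}$. Proposition 2 and (8) give
$$|\mathbb P(X\in A\mid\mathcal G)-P(\xi,\mathbf V)|\le C(n^{-1}+\delta_Tn^{-1/2})\le C\delta_T^2.\tag{10}$$

*Cancellation.* On the convex set $\{\mathbf V\succeq\tau^2I\}$, the first two derivatives of $P$ are bounded uniformly in $A$. This follows by integrating the absolute derivatives of the Gaussian density. Expand $P$ about $(0,I_m\otimes\widehat V)$, where its value is $\mathbb P(\chi_d^2\in S)$.

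The derivative in $\xi$ vanishes there, because $A=-A$. For a symmetric $d\times d$ matrix $D$, consider the derivative obtained by adding $D$ to the $a$th diagonal block. By permutation invariance it does not depend on $a$. The sum of these $m$ derivatives is zero, because $P(0,I_m\otimes V)$ does not depend on $V$. So each of them vanishes.

Only the off-diagonal blocks contribute at first order. By (8) and (9),
$$|P(\xi,\mathbf V)-\mathbb P(\chi_d^2\in S)|\le C(\rho\eta\zeta_n+\delta_T^2+\rho^2\eta^2).$$
Combining this with (10) and $\mathbb P(\mathcal E^c)\le1/T$ proves (5). ∎

### Proof of Theorem 2

Use (8), (9) and the first bound of Proposition 2. On $\mathcal E$, the conditional law of $X$ is within $C\delta_T$ of $N(0,I_m\otimes\widehat V)$ in total variation. Since $\sqrt n\,\widehat b_a=\sqrt n\beta_{iJ}+X_a$,
$$\big|\mathbb E[\Phi_\alpha\mid\mathcal G]-\pi_m(mn\,\beta_{iJ}^\top\widehat V^{-1}\beta_{iJ})\big|\le C\delta_T.\tag{11}$$
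As $|\widehat g_j|\le M$, we have $\widehat V\preceq CI$, and (a) follows.

For (b), fix $\varepsilon'\in(0,1)$ and take $L$ and $M\ge M_0$ from Proposition 3 with accuracy $\varepsilon'$. We use the notation $\tilde x,w_j,g_j^*$ of that proposition. Put $\|g\|_\sigma^2=\mathbb E[g^2\sigma_i^2]$, and let $C_*$ denote constants that do not depend on the tuning.

On $\mathcal E$, the approximation of $g_j^*$ in Proposition 3 is feasible for (3), because $K\ge C_0M$. By Lemmas 2 and 3, the objective of (3) is within $C\rho\eta$ of $\|g\|_\sigma^2$, uniformly over $\mathcal D(L,M)$. Therefore
$$\|\widehat g_j\|_\sigma^2\le\|g_j^*\|_\sigma^2+C_*\varepsilon'+C\delta_T .$$
For small $\delta_T$, the vector $v=\mathbb E[\widehat g_j\tilde x]-e_j$ thus has $\|v\|_2\le C_*$. The constraint in (3) and Lemma 2 give $\|v\|_\infty\le C\eta$. Approximating $w_j$ as in Proposition 3, we get $|w_j^\top v|\le C_*\varepsilon'+C\eta$. Since $\|g_j^*\|^2_\sigma=w_j^\top e_j$,
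$$\|\widehat g_j-g_j^*\|_\sigma^2=\|\widehat g_j\|_\sigma^2-\|g_j^*\|_\sigma^2-2w_j^\top v\le C_*\varepsilon'+C\delta_T .$$

Centering $x$ only reparametrizes the intercept, so $(\mathbb E[g_j^*g_l^*\sigma_i^2])_{j,l\in J}=\Upsilon_J^{-1}$. The eigenvalues of this matrix lie in $[1/C_*,C_*]$. For small enough $\delta_T$ we obtain
$$\|\widehat V-\Upsilon_J^{-1}\|_2\le C_*\sqrt{\varepsilon'}+\tau^2 .$$

The monotone functions $\pi_m$ converge to $\pi_\infty$ pointwise, hence uniformly. Also, $\sup_y|\pi_\infty(by)-\pi_\infty(y)|\to0$ as $b\to1$, and $mn/T\to m/(m+1)$. Choose $m$ large and $\varepsilon',\tau$ small. Then (11) gives (b). ∎

### Proof of Theorem 3

Let $\mathrm{err}_T$ be the supremum in the conclusion. Suppose that $\mathrm{err}_T=o(\delta_T^q)$ along a subsequence, to which we restrict.

*The models.* Use spins $\mathsf s=2Y-1$, and always choose $\mu$ so that $\mathbb E[\mathsf s(t)\mid\mathcal F_{t-1}]=\Theta\,\mathsf s(t-1)$. Arrange the units other than $i,j$ in $\lfloor(p-2)/2\rfloor$ disjoint pairs $(l,l')$, and set $\beta_{l'l}=1/4$ in every pair. Let $\mathbb P_\gamma$ be the model whose only other edge is $\beta_{ij}=\gamma$.

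Fix $k\le q$. Put
$$\rho_1=\lfloor\rho/k\rfloor,\qquad N=\Big\lfloor\frac{p-2}{2k\rho_1}\Big\rfloor,\qquad T_1=T+3,\qquad \iota=\frac{c_1}{1+c_1},\qquad \vartheta^2=\frac{\iota\log p}{3T_1}.$$
Form $k$ classes, each made of $\rho_1$ groups of $N$ pairs. Let $S$ contain one pair from each group, chosen uniformly and independently. Given $\varsigma\in\{\pm1\}^k$, let $\varsigma(l)$ be the sign of the class of $(l,l')$. Define $\mathbb Q_{S,\varsigma}$ by adding to $\mathbb P_0$ the edges
$$\beta_{jl}=\vartheta,\qquad\beta_{il'}=\varsigma(l)\vartheta,\qquad(l,l')\in S .$$
Since $\rho\vartheta\to0$, all row and column sums of $\Omega$ are eventually at most $1/2$. So these are null models in $\Pi^*(\rho)$.

Consider the tuple consisting of $\mathsf s_i(t)$, $\mathsf s_j(t-1)$, and $(\mathsf s_l(t-2),\mathsf s_{l'}(t-1))$ for all pairs. Include the spin at time $t$ of any unpaired unit. Each spin lies in one tuple, together with all its parents. The tuples are therefore i.i.d. in each of our models, and the data are a function of the $T_1$ tuples with $0\le t\le T+2$. Relative to $\mathbb P_0$, one tuple has density
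$$\ell_\gamma=1+\gamma\mathsf s_i\mathsf s_j\qquad\text{or}\qquad\ell_{S,\varsigma}=(1+\vartheta\mathsf s_jU)(1+\vartheta\mathsf s_iV),$$
where $U=\sum_S\mathsf s_l$ and $V=\sum_S\varsigma(l)\mathsf s_{l'}$. Let $\mathcal L_\gamma$ and $\mathcal L_{S,\varsigma}$ be the corresponding products over the $T_1$ tuples. Put
$$\gamma_\varsigma=\vartheta^2\mathbb E_0[UV]=\frac{h_T}{\sqrt T}\sum_{b=1}^k\varsigma_b,\qquad h_T=\frac{\sqrt T\vartheta^2\rho_1}4\asymp\delta_T .$$

*Comparison of signed mixtures.* Write $[\varsigma]=\prod_b\varsigma_b$. We claim that
$$R:=\sum_\varsigma[\varsigma]\big(\mathbb E_S\mathcal L_{S,\varsigma}-\mathcal L_{\gamma_\varsigma}\big)\quad\text{satisfies}\quad\mathbb E_0R^2=o(h_T^{2k}).\tag{12}$$
Let $S'$ be an independent copy of $S$. Put $I=S\cap S'$ and $y=\gamma_\varsigma\gamma_{\varsigma'}$. Averaging over $\mathsf s_i$ and $\mathsf s_j$ gives
$$\mathbb E_0[\ell_{\gamma_\varsigma}\ell_{\gamma_{\varsigma'}}]=\mathbb E_0[\ell_{S,\varsigma}\ell_{\gamma_{\varsigma'}}]=1+y,\qquad\mathbb E_0[\ell_{S,\varsigma}\ell_{S',\varsigma'}]=1+y+c_I,$$
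where
$$c_I=\vartheta^2\mathbb E_0[UU']+\vartheta^2\mathbb E_0[VV']+\vartheta^4\operatorname{Cov}_0(UV,U'V').$$
Conditioning on the spins in $I$ shows that $c_I$ is unchanged when all four sums are restricted to $I$. So $c_I$ depends only on the signs of the classes that meet $I$. A sum of $|I|$ independent signs has fourth moment at most $3|I|^2$. Hence, for large $T$,
$$|c_I|\le2\vartheta^2|I|+3\vartheta^4|I|^2\le3\vartheta^2|I|,\qquad e^{T_1|c_I|}\le p^{\iota|I|}.$$
Now
$$\mathbb E_0R^2=\mathbb E_{S,S'}\sum_{\varsigma,\varsigma'}[\varsigma][\varsigma']\big\{(1+c_I+y)^{T_1}-(1+y)^{T_1}\big\}.$$

The braces vanish if $I=\varnothing$. If $|I|=u\ge1$, at least $(k-u)_+$ classes miss $I$. Expand the braces in powers of $y$. Powers below $(k-u)_+$ vanish after summing over the signs $\varsigma_b$ of those classes, because $y$ is linear in $\varsigma$. The coefficient of $y^v$ is at most $2p^{\iota u}T_1^v/v!$ in absolute value, and $T_1|y|\le Ch_T^2$. The remaining powers therefore contribute at most $Cp^{\iota u}h_T^{2(k-u)_+}$.

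Finally, $\mathbb P(|I|=u)\le(k\rho_1/N)^u$. Since $p^{1-\iota}\ge T$,
$$z:=k\rho_1p^\iota/N\le C\rho^2/T=o(h_T^2).$$
Thus $\mathbb E_0R^2\le C\sum_{u\ge1}z^uh_T^{2(k-u)_+}=o(h_T^{2k})$, which is (12).

*Taylor coefficients of the power.* Write $\mathbb E_0[\phi_T\mathcal L_{h/\sqrt T}]=\sum_va_vh^v$. The coefficient of $h^v$ in $\mathcal L_{h/\sqrt T}$ is $T^{-v/2}$ times a sum of $\binom{T_1}v$ orthonormal variables. Hence $|a_v|\le2^v/\sqrt{v!}$.

The sum $\sum_\varsigma[\varsigma](\sum_b\varsigma_b)^v$ is zero for $v<k$ and equals $2^kk!$ for $v=k$. Each null mixture has rejection probability within $\mathrm{err}_T$ of $\alpha$. Multiply $R$ by $\phi_T$, take expectations and use (12) to get
$$2^kk!\,|a_k|h_T^k\le2^k\mathrm{err}_T+o(h_T^k).$$
So $a_k\to0$ for each $1\le k\le q$. Also $|a_0-\alpha|\le\mathrm{err}_T\to0$. For fixed $h\le1$, the rejection probability under $\mathbb P_{h/\sqrt T}$ is therefore at most $\alpha+Ch^{q+1}+o(1)$. This contradicts (6) for small $h$. ∎

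### Proof of Theorem 4

We use the marks and lines of Appendix B. Replace every pointer longer than $T_*$ by the value $0$. This gives a model in $\Pi(\rho)$ with the same $\Theta$ and with kernels cut off after lag $T_*$.

For each $l$, build a copy of this model from the original marks at times in $((3l-3)T_*,3lT_*]$, using fresh marks at all other times. The $k$ copies are independent. The $l$th test uses only events in $((3l-2)T_*,3lT_*]$. On that window the $l$th copy agrees with $Y$, unless a line started there goes back more than $T_*$ time steps.

For small $b>0$, (4) and exponential decay give
$$\max_{k'}\sum_{l,u}|\beta_{k'l}|\kappa_l(u)e^{bu}\le r+\kappa_0^{-1}\sum_u\bar\kappa(u)(e^{bu}-1)<1 .$$
Summing over the number of steps shows that the depth of a line has a bounded exponential moment. The coupling thus fails with probability at most $CpTe^{-cT}$. This is at most $CT^{-k}$, because $\log(pT)\le\sqrt T$.

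We may therefore treat the $k$ tests as i.i.d., each obeying Theorems 1 and 2 with sample size $T_*$. Then
$$\mathbb E\Phi^{(k)}_\alpha-\alpha=(1-\alpha)^{1-k}(\mathbb E\Phi_{\alpha,1}-\alpha)^k,$$
which gives both statements about $\Phi_\alpha^{(k)}$.

Let $\nu$ be the law of $P_1$ on $\mathbb R/\mathbb Z$, and let $\nu_0$ be the uniform law. Then $\nu^{*k}-\nu_0=(\nu-\nu_0)^{*k}$. Under $H_0$, this has total variation norm at most $(C\delta_T^2)^k$. If instead $\sqrt T\|\beta_{iJ}\|_2\to\infty$ and $\delta_T\to0$, Theorem 2(a) at every level shows that each $P_l\to0$ in probability. Hence $\widehat U_T^{(k)}\to\infty$ in probability. ∎

## Appendix B: Auxiliary Results

A *site* is a pair $(k,t)$. Let $\underline\lambda_k=\mu_k-\sum_{l:\beta_{kl}<0}\Omega_{kl}$, the smallest possible value of $\lambda_k$. Give each site $(k,t)$ an independent *mark*:

- With probability $|\beta_{kl}|\kappa_l(u)$, it points to $(l,t-u)$. The site then takes the value $Y_l(t-u)$ if $\beta_{kl}>0$, and $1-Y_l(t-u)$ if $\beta_{kl}<0$.
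- With probability $\underline\lambda_k$, it assigns the value $1$.
- Otherwise it assigns the value $0$.

These probabilities are valid by Assumption 1, and they reproduce (2). Following pointers from a site gives its *line*. By (4), a line has more than $h$ sites with probability at most $r^h$. The marks therefore define a stationary process.

For any process obeying (2), the conditional law given $\mathcal F_{t_0}$ is obtained by stopping each line at its first site with time at most $t_0$ and reading the observed value there. Letting $t_0\to-\infty$ shows that the stationary law is unique.

Let $f$ be a monomial. Replace each factor $x_k(t-u)$ by $Y_k(t-u-u')$, where the lags $u'$ are drawn independently with probabilities $\kappa_k(u')/\|\kappa_k\|_1$. This writes $f(t)$ as a constant in $(0,1]$ times the average, over these draws, of a product of values at random *starting sites*.

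From the starting sites of $f(0)$, run lines with mutually independent marks. Let $A_f$ be the set of sites visited, and let $-H_f$ be the earliest time in it. For $f=1$, put $A_f=\varnothing$ and $H_f=0$. We write $A_f+t$ for the shift of $A_f$ in time.

**Lemma 1.** *For a monomial $f$ of order $L$ and integers $D,n\ge1$,*
$$\mathbb E|A_f|^D\le(CD)^D,\qquad\mathbb E\big[|A_f|\min(1,H_f/n)\big]\le C\zeta_n .$$

*Proof.* The first bound holds because $|A_f|$ is at most a sum of $L$ variables with geometric tails.

For the second, consider one line with $N$ sites, initial lag $u_0$ and time jumps $u_1,\dots,u_{N-1}$. From any unit $k$,
$$\sum_{l,u}|\beta_{kl}|\kappa_l(u)\min(1,u/n)\le\zeta_n/\kappa_0 .$$
For $h\ge1$, the Markov property then gives
$$\mathbb E\big[N\min(1,u_h/n)\mathbf 1\{N>h\}\big]\le r^{h-1}\frac{\zeta_n}{\kappa_0}\Big(h+\frac1{1-r}\Big).$$
The lag $u_0$ is independent of $N$. It satisfies $\mathbb E\min(1,u_0/n)\le L/n+\zeta_n/\kappa_0\le C\zeta_n$, since $\zeta_n\ge\kappa_0/n$. Sum over $h$, and use the subadditivity of $\min(1,\cdot)$ and the independence of the lines. ∎

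**Lemma 2.** *There are a constant $C_0=C_0(L,r)$ and an event $\mathcal E\in\mathcal G$ with $\mathbb P(\mathcal E^c)\le1/T$ on which*
$$\big|\mathbb E[\langle f\rangle_a\mid\mathcal G]-\mathbb Ef\big|\le C_0\eta$$
*for all $0\le a\le m$ and all monomials $f$ of order $2L+2$.*

For $a=0$, the conditional expectation is $\langle f\rangle_0$ itself. By linearity, the bound $C_0M'\eta$ holds simultaneously over $\mathcal P(2L+2,M')$, so it applies to $\mathcal G$-measurable coefficients.

*Proof.* Let $q(u)$ be the expected number of lines of $f(0)$ that visit time $-u$. Then $\sum_uq(u)\le\ell:=(2L+2)/(1-r)$.

Compute $\mathbb E[f(t)\mid\mathcal F_{t_0}]$ and $\mathbb E[f(t)\mid\mathcal F_{t_0-1}]$ with the same fresh marks. The two computations agree unless a line visits time $t_0$, so the results differ by at most $q(t-t_0)$. The increments of the martingale $\mathbb E[n\langle f\rangle_a\mid\mathcal F_{t_0}]$ are thus bounded by $c_{t_0}=\sum_{t\in B_a}q(t-t_0)$. These numbers satisfy $\max c_{t_0}\le\ell$ and $\sum c_{t_0}\le n\ell$.

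The martingale tends to $n\mathbb Ef$ as $t_0\to-\infty$. Azuma's inequality gives
$$\mathbb P\big(|\mathbb E[\langle f\rangle_a\mid\mathcal G]-\mathbb Ef|>y\big)\le2\exp\{-ny^2/(2\ell^2)\}.$$
Take a union bound over at most $T$ blocks and $\{2p(2L+3)+1\}^{2L+2}$ monomials.

For Remark 1, start the martingale at time $0$. Its initial value, divided by $n$, differs from the stationary mean by at most
$$n^{-1}\sum_{t=1}^n\sum_{u\ge t}q(u)\le C\,\mathbb E[|A_f|\min(1,H_f/n)]\le C\zeta_n\le C\eta .\qquad∎$$

**Proposition 1.** *Let $k\ge2$, let $f_1,\dots,f_k$ be monomials of order $L$, and let $A_l$ be independent copies of $A_{f_l}$. Cumulants and covariances are conditional on $\mathcal F_{t_0}$, where $t_0=-\infty$ is allowed.*

*(a) Join $l$ and $l'$ if $A_l+t_l$ and $A_{l'}+t_{l'}$ share a site later than $t_0$. Then*
$$|\operatorname{cum}(f_1(t_1),\dots,f_k(t_k))|\le k^k\,\mathbb P(\text{the resulting graph is connected}).$$

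*(b) For every $t_1$, $\ \sum_{t_2,\dots,t_k}|\operatorname{cum}(f_1(t_1),\dots,f_k(t_k))|\le(Ck^4)^k$.*

*(c) For $a\ne a'$, $\ n|\operatorname{Cov}(\langle f_1\rangle_a,\langle f_2\rangle_{a'})|\le C\zeta_n$.*

*Proof.* (a) By multilinearity, we may fix the starting sites and take each $f_l(t_l)$ to be the product of the values there. Draw all lines independently, keep their parts later than $t_0$, and fix an order on them.

For $B\subseteq\{1,\dots,k\}$, go through the lines belonging to $B$ in that order. Let each line deposit its marks until it reaches a site that is already marked. Every newly visited site receives a fresh mark. So the deposited marks have the law of those found by exploring a single field of marks from the same starting sites.

Let $X_B\in\{0,1\}$ be the value of $\prod_{l\in B}f_l(t_l)$ determined by these marks, with $X_\varnothing=1$. Variables $X_B$ for disjoint sets $B$ use different lines and are independent. Therefore the cumulant equals
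$$\mathbb E\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}X_B,$$
where $\pi$ runs over the partitions of $\{1,\dots,k\}$. The inner sum is at most $\sum_\pi|\pi|!\le k^k$ in absolute value. It is also the coefficient of $\theta_1\cdots\theta_k$ in the formal series $\log\sum_BX_B\prod_{l\in B}\theta_l$.

Suppose the graph splits into nonempty parts $I$ and $I^c$. The lines of the two parts never interact, so $X_B=X_{B\cap I}X_{B\setminus I}$ for every $B$. The logarithm is then a series in $\theta_I$ plus a series in $\theta_{I^c}$, and the coefficient is zero.

(b) A connected graph contains one of the $k^{k-2}$ spanning trees. Given the sets $A_l$, an edge $\{l,l'\}$ allows at most $|A_l||A_{l'}|$ values of $t_l-t_{l'}$. For a fixed tree, the expected number of admissible $(t_2,\dots,t_k)$ is thus at most $\prod_l\mathbb E|A_l|^{\deg l}\le(Ck)^{2k-2}$, by Lemma 1. Combine this with (a).

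(c) The two sets meet for at most $|A_1||A_2|$ values of $u=t_1-t_2$, and each such value has $|u|\le H_{f_1}+H_{f_2}$. Since the blocks are disjoint intervals, at most $\min(n,|u|)$ pairs in $B_a\times B_{a'}$ have difference $u$. By (a), the left side of (c) is at most
$$4\,\mathbb E\big[|A_1||A_2|\min\{1,(H_{f_1}+H_{f_2})/n\}\big]\le C\zeta_n .\qquad∎$$

**Lemma 3.** *If $\rho\eta$ is below a small constant, then on $\mathcal E$ the program (3) is feasible and*
$$\|\Delta\|_1\le C\rho\eta,\qquad\max_{a,\,j\in J}\big\|\mathbb E[\langle\widehat g_j\bar x\rangle_a\mid\mathcal G]-e_j\big\|_\infty\le C\eta .$$

*Proof.* The lasso bound follows the argument of Bickel et al. (2009). Conditioning on $\mathcal F_{t-2}$ gives
$$\operatorname{Cov}(x(t))\succeq\kappa_0^2\sigma_0^2I .\tag{13}$$
On $\mathcal E$, the empirical covariance $\widehat\Sigma$ of $x$ on $B_0$ is entrywise within $3C_0\eta$ of $\operatorname{Cov}(x)$. The processes $\epsilon_i$ and $x_l\epsilon_i$ are centered members of $\mathcal P(2,2+\kappa_0^{-1})$. Since $M_0\ge4(2+\kappa_0^{-1})$,
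$$\|\langle(x-\langle x\rangle_0)\epsilon_i\rangle_0\|_\infty\le2(2+\kappa_0^{-1})C_0\eta\le K\eta/2 .$$

Let $v=\widehat\beta_i-\beta_i$, and let $S$ be the support of $\beta_i$. After profiling out the intercept, optimality of $\widehat\beta_i$ yields
$$v^\top\widehat\Sigma v\le K\eta(3\|v_S\|_1-\|v_{S^c}\|_1).$$
Hence $\|v\|_1\le4\sqrt\rho\|v\|_2$, and
$$\{\kappa_0^2\sigma_0^2/(16\rho)-3C_0\eta\}\|v\|_1^2\le3K\eta\|v\|_1 .$$
So $\|v\|_1\le C\rho\eta$. Also $|\widehat\mu_i-\mu_i|\le|\langle\epsilon_i\rangle_0|+\|v\|_1\le C\rho\eta$.

Next, define
$$g_j^\circ(t)=\frac{\epsilon_j(t-1)}{\kappa_j(1)\,\mathbb E\sigma_j^2}.$$
By (4), $g_j^\circ\in\mathcal D(1,M_0)$. The innovation $\epsilon_j(t-1)$ is orthogonal to $\mathcal F_{t-2}$ and to $Y_l(t-1)$ for $l\ne j$. Therefore
$$\mathbb E[g_j^\circ\bar x]=e_j .\tag{14}$$
By Lemma 2, $g_j^\circ$ is feasible. Thus $\widehat g_j$ satisfies the constraint in (3). Applying Lemma 2 to blocks $0$ and $a$ gives the last claim, with constant $K+2C_0M$. ∎

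**Proposition 2.** *Let $W$ be a bounded random vector in $\mathbb R^D$ with mean $\xi$. Suppose the joint cumulants of its coordinates of each order $k\ge2$ are at most $(C_1k^4)^kn^{1-k/2}$ in absolute value. Let $X=W+\tau Z$, with $Z$ an independent standard Gaussian vector. Let $G$ be Gaussian with the mean and covariance of $X$. Then for every Borel set $A$,*
$$|\mathbb P(X\in A)-\mathbb P(G\in A)|\le Cn^{-1/2}.$$
*If $A=-A$, the bound $C(n^{-1}+\|\xi\|_2n^{-1/2})$ also holds. Here $C$ depends only on $C_1$, $D$ and $\tau$.*

*Proof.* We may assume that $n$ is large. Split $\tau Z$ into two independent $N(0,\tau^2I/2)$ vectors, and let $\varphi$ be their density. Add the first to $W-\xi$, and write the sum as $\Sigma^{1/2}\widetilde W$, where $\Sigma$ is its covariance. Then $cI\preceq\Sigma\preceq CI$. The vector $\widetilde W$ is centered, has identity covariance, and satisfies the cumulant bound with a new constant.

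Put $h(w)=(\mathbf 1_A*\varphi)(\xi+\Sigma^{1/2}w)$. The two probabilities are $\mathbb Eh(\widetilde W)$ and $\mathbb Eh(Z)$. Below, $\|\cdot\|$ is the $L^2$ norm under the standard Gaussian law.

*Polynomial approximation.* Let $\chi$ be smooth and even, equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. Define $\varphi_B$ through its Fourier transform $\widehat\varphi\,\chi(\cdot/B)$. By Cauchy–Schwarz and Plancherel,
$$\|\varphi-\varphi_B\|_{L^1}\le C\big\|\widehat\varphi\,\{1-\chi(\cdot/B)\}\big\|_{H^D}\le Ce^{-cB^2},$$
where $H^D$ is the Sobolev space of order $D$. Take $B=C\sqrt{\log n}$, so that this is at most $1/n$.

The function $\varphi_B$ is unchanged by convolution with the inverse transform of $\chi(\cdot/2B)$. Convolving $N$ times and differentiating each factor once shows that its $N$th derivative in any unit direction has $L^1$ norm at most $2(CB)^N$. Replace $\varphi$ by $\varphi_B$ in $h$, and take the Taylor polynomial $Q$ of degree $N-1$ at $0$. Then
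$$|h(w)-Q(w)|\le n^{-1}+2(CB\|w\|_2)^N/N! .\tag{15}$$
Let $N$ be the smallest even integer above $C_2\log n$, where $C_2$ is chosen below.

*Moments.* Let $\mathrm{He}_\nu$ be the multivariate Hermite polynomials, and put
$$\psi_k=\sum_{|\nu|=k}\frac{\mathbb E\,\mathrm{He}_\nu(\widetilde W)}{\nu!}\mathrm{He}_\nu,\qquad\psi=\sum_{k\le N}\psi_k .$$
Every polynomial $Q'$ of degree at most $N$ satisfies $\mathbb EQ'(\widetilde W)=\mathbb E[Q'(Z)\psi(Z)]$.

The generating function of the numbers $\mathbb E\,\mathrm{He}_\nu(\widetilde W)$ is $\mathbb E\exp(\theta^\top\widetilde W-\|\theta\|_2^2/2)$. Its logarithm contains only cumulants of order at least three. So for $|\nu|=k$, each of these numbers is a sum of at most $k^k$ products of cumulants, indexed by partitions with at most $\lfloor k/3\rfloor$ blocks. Hence $\psi_0=1$, $\psi_1=\psi_2=0$ and
$$\|\psi_k\|\le(Ck^5)^kn^{\lfloor k/3\rfloor-k/2}.$$
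The exponent of $n$ is $-1/2$ for $k=3$, and at most $-\max(1,k/6)$ for $k\ge4$. For $12\le k\le N$ and large $n$, the bound is at most $(n^{-1/12}/2)^k$. Consequently,
$$\|\psi_3\|\le Cn^{-1/2},\qquad\|\psi-1-\psi_3\|\le C/n,\qquad\|\psi\|\le2 .$$
Since $N$ is even, it also follows that
$$\mathbb E\|\widetilde W\|_2^N=\mathbb E[\|Z\|_2^N\psi(Z)]\le2(CN)^{N/2}.$$

*Conclusion.* Apply (15) at $\widetilde W$ and at $Z$, and use the moment identity for $Q$. This gives
$$|\mathbb Eh(\widetilde W)-\mathbb E[h(Z)\psi(Z)]|\le3/n+C(CB/\sqrt N)^N\le C/n$$
once $C_2$ is large. Therefore
$$\mathbb Eh(\widetilde W)-\mathbb Eh(Z)=\mathbb E[h(Z)\psi_3(Z)]+O(1/n),$$
which proves the first bound.

If $A=-A$, the function obtained from $h$ by setting $\xi=0$ is even, and hence orthogonal to the odd function $\psi_3$. It differs from $h$ uniformly by at most $C\|\xi\|_2$. This proves the second bound. ∎

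**Proposition 3.** *Let Assumptions 1–3 hold, and define*
$$\tilde x=(1,(x-\mathbb Ex)^\top)^\top,\qquad\mathcal I=\mathbb E[\tilde x\tilde x^\top/\sigma_i^2],\qquad w_j=\mathcal I^{-1}e_j,\qquad g_j^*=w_j^\top\tilde x/\sigma_i^2 .$$
*The eigenvalues of $\mathbb E[\tilde x\tilde x^\top]$ and of $\mathcal I$ are bounded away from $0$ and $\infty$. For every $\varepsilon>0$ there are $L$ and $M$ such that, for $1\le j\le p$:*

- *$w_j$ is within Euclidean distance $\varepsilon$ of a vector with $\ell_1$ norm at most $M$;*
- *some $g\in\mathcal D(L,M)$ satisfies $\mathbb E[g\bar x]=e_j$ and $\|g-g_j^*\|_{L^2}\le\varepsilon$.*

*The eigenvalue bounds depend only on the constants in the assumptions. The numbers $L$ and $M$ depend in addition only on $\varepsilon$ and $\bar\kappa$.*

*Proof.* Let $\Psi=\sum_{h\ge0}\Omega^h$. A line from unit $k$ makes $\Psi_{kl}$ visits to unit $l$ on average. By Proposition 1(a), summing over sites $v$,
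$$|\operatorname{Cov}(x_k,x_l)|\le4\sum_v\mathbb P(v\in A_{x_k})\,\mathbb P(v\in A_{x_l})\le4(\Psi\Psi^\top)_{kl}.$$
So $\|\operatorname{Cov}(x)\|_2\le4(1-\gamma_\Omega)^{-2}$. With (4) and (13), this gives the eigenvalue bounds.

Define linear maps between $L^2$ and $\mathbb R^{p+1}$ by
$$\mathsf Ag=\mathbb E[g\tilde x],\qquad\mathsf Bw=w^\top\tilde x/\sigma_i^2,\qquad\mathsf Rw=w_0+\sum_{k\ge1}w_kg_k^\circ ,$$
where in the last expression $w_k$ denotes the $k$th coordinate of $w$. Their norms are uniformly bounded; for $\mathsf R$, use that the $g_k^\circ$ are centered and orthogonal. We have $\mathsf{AB}=\mathcal I$, and $\mathsf{AR}=I$ by (14).

Call a model-dependent vector *tame* if, for each $\varepsilon$, it is within $\varepsilon$ of an $\ell_1$ ball whose radius is the same for all models. Call a random variable tame if, for each $\varepsilon$, it is within $\varepsilon$ in $L^2$ of some $\mathcal D(L,M)$, with $L$ and $M$ the same for all models.

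*The map $\mathsf B$ preserves tameness.* Indeed, $w^\top\tilde x\in\mathcal D(1,2\|w\|_1)$ and $\lambda_i\in\mathcal D(1,1+\kappa_0^{-1})$. The series $\sigma_i^{-2}=4\sum_{h\ge0}(1-2\lambda_i)^{2h}$ converges uniformly by Assumption 1.

*A tame $g$ can be approximated by some $g'\in\mathcal D(L',M')$ with $\|\mathsf Ag'\|_1\le M'$, uniformly over models.* To show this, we may assume $g\in\mathcal D(L,M)$. Take $N\ge L$, put $t_0=t-N-1$, and let
$$g'(t)=g(t)-\mathbb E[g(t)\mid\mathcal F_{t_0}]+\mathbb Eg .$$
The conditional and stationary means differ only through lines that reach time $t_0$ or earlier. By Lemma 1, $|g'-g|\le CM\zeta_N$, which tends to zero as $N\to\infty$.

We check that $g'\in\mathcal D(N,M')$. For $t_0<t'\le t$, write
$$x_k(t')=x_k^\flat(t')+\sum_{t_0<t''<t'}\kappa_k(t'-t'')Y_k(t''),\tag{16}$$
where $x^\flat$ is $\mathcal F_{t_0}$-measurable. Then $g(t)$ is a polynomial of degree at most $L$ in $x^\flat$ and in $Y(t-1),\dots,Y(t_0+1)$. Integrate out these $N$ vectors in that order. At each step, reduce powers using $Y^2=Y$, and then replace each $Y_k(t')$ by $\lambda_k(t')$, which conditional independence permits. The latter is affine in the remaining variables, with coefficient norm at most $1+2/\kappa_0$. So the degree does not increase, and the norm grows by a bounded factor at each step. Finally, eliminate $x^\flat$ using (16).

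We next bound $\|\mathsf Ag'\|_1$. We have $|\mathbb Eg'|\le M$ and
$$\operatorname{Cov}(g'(t),x_l(t))=\mathbb E\operatorname{Cov}(g(t),x_l(t)\mid\mathcal F_{t_0}).$$
A line of $x_l(t)$ can reach a site $v=(k,t')$ with $t'>t_0$ only within its first $N$ steps. Hence
$$\sum_l\mathbb P(v\in A_{x_l}+t)\le\sum_{h\le N}\sum_l(\Omega^h)_{lk}\le\sum_{h\le N}\rho_c^h .$$
By Proposition 1(a), with $f$ ranging over the monomials of order $L$,
$$\sum_l|\operatorname{Cov}(g',x_l)|\le4M\max_f\mathbb E|A_f|\sum_{h\le N}\rho_c^h .$$
This proves the approximation claim. In particular, $\mathsf A$ preserves tameness.

*Conclusion.* By the two claims, $\mathcal I=\mathsf{AB}$ preserves tameness. For a small constant $c$, the series $\mathcal I^{-1}=c\sum_{h\ge0}(I-c\mathcal I)^h$ converges in operator norm, uniformly over models. So $w_j$ is tame, and so is $g_j^*=\mathsf Bw_j$.

Approximate $g_j^*$ by $g'$ as in the second claim, and set
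$$g=g'+\mathsf R(e_j-\mathsf Ag').$$
Since $\|e_j-\mathsf Ag'\|_1$ is bounded, $g$ lies in a fixed $\mathcal D(L,M)$. It satisfies $\mathsf Ag=e_j$, which is equivalent to $\mathbb E[g\bar x]=e_j$. Finally, $e_j-\mathsf Ag'=\mathsf A(g_j^*-g')$. Therefore $\|g-g_j^*\|_{L^2}\le(1+\|\mathsf R\|\|\mathsf A\|)\|g'-g_j^*\|_{L^2}$, which can be made at most $\varepsilon$. ∎
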